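\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Wa}{\mathrm{W}_1}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\syl}{\mathrm{syl}}
\newcommand{\korb}{k_{\mathrm{orb}}}
\newcommand{\Tav}{T^{\mathrm{av}}}
\newcommand{\Ttel}{T^{\mathrm{tel}}}
\DeclareMathOperator*{\avg}{avg}

\title{The Cost of Feature-Permutation Invariance\\ for Distribution-Based Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network whose input is a probability distribution ignores the order of the samples of a dataset, but not the order of its $d$ features. It can be made invariant by evaluating it several times and combining the results. This paper determines how many evaluations are needed if the outcome must be exactly invariant and Wasserstein continuous, and if invariant networks must be left unchanged. The answer is $2^{d+O(\log d)}$ when the network may be evaluated at arbitrary distributions. It is $24^{d/3+O(\log d)}$ when it may only be evaluated at reorderings of the input, as in frame averaging. It is exactly $d!$ when Lipschitz bounds must be preserved up to a constant. These rates follow from bounds that hold for every finite permutation group $G$ and are tight within a factor $O(\log^2|G|)$. The first rate is governed by the largest Sylow subgroup. The second is governed by a product of indices along subgroup chains, which can far exceed the order of every solvable subgroup. The lower bounds allow nonlinear combinations of the evaluations. The upper bounds are linear and preserve universal approximation.
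\end{abstract}

\section{Introduction}

Deep networks can be defined on probability distributions, where they are universal approximators of the functions that are continuous for the convergence in law \cite{sdn}. A single such network handles datasets with any number of samples. De Bie, Rakotoarison, Peyr\'e and Sebag \cite{dida} observed that a descriptor of a dataset, or meta-feature, should also ignore the order of the features. They sought an architecture that is at once invariant, universal and robust in the Wasserstein distance. The present paper determines what it costs to obtain these properties from an arbitrary network on distributions.

\paragraph{Related works.}
Invariance can be built into the layers of a network \cite{dida,dss}, or imposed afterwards by averaging over the group \cite{yarotsky}. Frame averaging \cite{puny} replaces the group by a subset that depends on the input. Dym, Lawrence and Siegel \cite{dls} showed that this often destroys continuity. They introduced weighted frames that preserve it, and studied their size for point clouds. The sizes they obtain grow with the dimension of the input space, which is infinite for distributions.

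When the group acts freely, the dimension-free problem is that of the analog, or distributional, category of a finite group \cite{kw1,dj}. Knudsen and Weinberger \cite{kw2} proved that it is of the order of the largest Sylow subgroup. The link with frames is made in \cite[Appendix A]{genus}, for clouds of distinct points; a lower bound is obtained there from a subgroup of prime order. These are the closest works. Their upper bounds do not apply here, because a distribution can have symmetries, and can be close to being symmetric at many nested scales.

\paragraph{Motivations.}
The pairwise layers of \cite{dida} are invariant and Lipschitz, but they are not universal (Remark~\ref{rem:dida}). Averaging a universal network over all $d!$ orderings gives all three properties. Averaging over a few orderings, as is done for tabular models \cite{tabpfn}, does not give exact invariance. Using one canonical ordering does not give continuity. The question is how far below $d!$ one can go, uniformly in the number of samples.

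\paragraph{Contributions.}
The minimal number of evaluations is given by the following table. The first two entries of the middle column are exact up to a factor $O(\log^2|G|)$.
\begin{center}
\begin{tabular}{lll}\toprule
Requirement & Group $G$ & $G=S_d$\\\midrule
Continuous, any evaluation points & largest Sylow order & $2^{d+O(\log d)}$\\
Continuous, reorderings only & $\tau(G)$, see Section~\ref{sec:inv} & $24^{d/3+O(\log d)}$\\
Lipschitz, any evaluation points & $|G|$ & $d!$\\\bottomrule
\end{tabular}
\end{center}
The central result is the second row. Its upper bound has to break nested approximate symmetries one after the other. Applying the free case to each of them can lose a constant factor per level, and there can be order $d$ levels. The construction of Section~\ref{sec:layers} drives all levels with a single parameter whose critical values are $G$-invariant, so that the losses add up and do not multiply. A telescoping version of it gives the first row. Section~\ref{sec:theory} states the bounds, and the appendices contain the complete proofs.

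\paragraph{Notations.}
$[m]=\{1,\dots,m\}$, and $\avg$ is the uniform average over a finite set. $B(\alpha,r)$ is an open ball. $G\alpha$ and $G_\alpha$ are the orbit and the stabilizer of $\alpha$. A $G$-map is a continuous equivariant map. The number $1$ counts as a prime power.

\section{Symmetrization of Distribution-Based Networks}\label{sec:layers}

\subsection{Invariant Functions of Distributions}

Let $d\ge2$, $\Omega=[0,1]^d$, and let $\PP$ be the compact space of probability distributions on $\Omega$, with the $1$-Wasserstein distance $\Wa$. A dataset is identified with the uniform distribution on its rows. Fix a nontrivial group $G\le S_d$. It permutes coordinates, hence acts on $\PP$ by affine isometries. The case of \cite{dida} is $G=S_{d_X}\times S_{d_Y}$, with $d_X$ features and $d_Y$ labels. Throughout, $\ell\le\log_2|G|$ is the number of prime factors of $|G|$, counted with multiplicity. We write $C(\PP)$ for the continuous real functions and $C(\PP)^G$ for the invariant ones.

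\begin{rem}[Pairwise layers]\label{rem:dida}
The layer of \cite{dida} maps $\alpha$ to the law of $\int\phi(z,z')\,d\alpha(z')$ for $z\sim\alpha$, where $\phi(gz,gz')=\phi(z,z')$ for $g\in G$. It fails on the classical example for colour refinement. Let $G=S_6$, and let $\alpha$ and $\beta$ be uniform on the indicator vectors of the edges of a hexagon and of two disjoint triangles. On edges, $\phi(z,z')$ only depends on $|z\cap z'|$. In both graphs each edge meets two others and misses three. So the layer has the same output at $\alpha$ and $\beta$, although $\beta\notin G\alpha$. Theorem~1 of \cite{dida} therefore does not hold as stated.
\end{rem}

\subsection{Symmetrization Layers}

\begin{defn}[Symmetrization layers]
A \emph{symmetrization layer} is a map $T:C(\PP)\to C(\PP)^G$, not necessarily linear, such that $TF=F$ whenever $F$ is invariant. It has \emph{size} at most $k$ if every $\alpha$ has a set $R(\alpha)\subset\PP$ of at most $k$ points such that $TF(\alpha)$ only depends on the restriction of $F$ to $R(\alpha)$. The layer is
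\begin{itemize}
\item[(i)] \emph{orbital} if $R(\alpha)\subset G\alpha$ for all $\alpha$;
\item[(ii)] \emph{$\gamma$-stable}, for $0<\gamma\le1$, if there is $L>0$ such that $|TF(\alpha)-TF(\beta)|\le L\,\Wa(\alpha,\beta)^\gamma$ for all $\alpha,\beta$ and all $1$-Lipschitz $F$.
\end{itemize}
The minimal sizes of arbitrary, orbital and $\gamma$-stable layers are denoted $k(G)$, $\korb(G)$ and $k_\gamma(G)$.
\end{defn}

\begin{rem}[Examples]
Group averaging and the continuity-preserving weighted frames of \cite{dls} are orbital. So is any layer that pools the values at chosen reorderings by a maximum, a median or attention. The set $R(\alpha)$ may depend on $\alpha$ in any way, but not on $F$.
\end{rem}

\begin{rem}[Universality]\label{rem:univ}
If $T$ is linear and bounded and $\Phi$ is invariant, then $\|TF-\Phi\|_\infty\le\|T\|\,\|F-\Phi\|_\infty$. As noted in \cite{dls}, $T$ then turns any universal family, such as that of \cite{sdn}, into a family of invariant functions that is dense in $C(\PP)^G$.
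\end{rem}

\subsection{Two Layers Built on Approximate Symmetries}

For $H\le G$ and $\alpha\in\PP$, put
\[
\alpha_H=\avg_{h\in H}h\alpha,\qquad a_H(\alpha)=\max_{h\in H}\Wa(h\alpha,\alpha),\qquad b_H(\alpha)=\min_{g\in G\setminus H}\Wa(g\alpha,\alpha),
\]
with $b_G=\infty$. By convexity of $\Wa$, the map $\alpha\mapsto\alpha_H$ is $1$-Lipschitz. For $\theta\in(0,1)$, call $H$ \emph{$\theta$-visible at $\alpha$} if $2a_H(\alpha)<\theta\,b_H(\alpha)$. The next two lemmas are proved in Appendix~\ref{app:upper}.

\begin{lem}\label{lem:visible}
The subgroups that are $\theta$-visible at $\alpha$ for some $\theta$ form a chain from $G$ to $G_\alpha$, with at most $\ell$ proper subgroups. Both ends are $\theta$-visible for all $\theta$. For each $H$ in the chain, the stabilizer of $\alpha_H$ is exactly $H$.
\end{lem}

\begin{lem}\label{lem:tags}
There are a finite $G$-set $\Lambda$ and a map $c:\PP\times(0,1)\to\Lambda$ with the following properties.
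\begin{itemize}
\item[(a)] $c(g\beta,\theta)=g\,c(\beta,\theta)$. The stabilizer of $c(\beta,\theta)$ contains $G_\beta$ as a normal subgroup of prime power index.
\item[(b)] Each $\beta$ has at most $5\ell-1$ exceptional values of $\theta$, and $c(\beta,\cdot)$ is constant on each complementary interval. If $\theta$ is not exceptional, then $c(\beta',\theta)=c(\beta,\theta)$ for all $\beta'$ near $\beta$ with $G_{\beta'}=G_\beta$.
\end{itemize}
\end{lem}

Fix a total order on $\Lambda$. Given $(\alpha,\theta)$, let $G=H_0>\dots>H_r=G_\alpha$ be the $\theta$-visible subgroups, and let $c_i=c(\alpha_{H_i},\theta)$. The sequence $(H_i,c_i)_{i\in[r]}$ is the \emph{flag} of $(\alpha,\theta)$. For $0\le i\le r$ and $\lambda\in\Lambda$, set
\begin{align*}
\Gamma_i&=\{g\in G:\ gc_j\le ghc_j\ \text{ for all } j\in[i] \text{ and } h\in H_{j-1}\},\\
\Gamma(\lambda)&=\{g\in G:\ g\lambda=\min G\lambda\}.
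\end{align*}
The \emph{averaging layer} and the \emph{telescoping layer} are
\begin{align}
\Tav F(\alpha)&=\int_0^1\avg_{g\in\Gamma_r}F(g\alpha)\,d\theta,\label{eq:av}\\
\Ttel F(\alpha)&=F(\alpha_G)+\int_0^1\sum_{i=1}^r\ \avg_{g\in\Gamma(c_i)}\big[F(g\alpha_{H_i})-F(g\alpha_{H_{i-1}})\big]\,d\theta.\label{eq:tel}
\end{align}
The integrands are step functions of $\theta$, so both expressions are finite sums.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Two Group Invariants}\label{sec:inv}

Let $\syl(G)$ be the largest order of a Sylow subgroup of $G$. In a chain of subgroups $G=K_0>K_1>\dots>K_r=1$, call the step $K_{i-1}>K_i$ \emph{cyclic} if $K_i$ is normal of prime index in $K_{i-1}$. Define
\[
\tau(G)=\max_{\text{chains}}\ \prod_{\text{cyclic steps}}[K_{i-1}:K_i].
\]

\begin{rem}[Comparison with solvable subgroups]
Every solvable subgroup of $G$ has order at most $\tau(G)$, but the gap can be a power of $|G|$. The chain $\mathrm{PGL}_2(7)>\mathrm{PSL}_2(7)>S_4$ shows that $\tau(\mathrm{PGL}_2(7))\ge48$, while the solvable subgroups of $\mathrm{PGL}_2(7)$ have order at most $42$. For its $m$-th direct power these numbers become $48^m$ and $42^m$.
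\end{rem}

\subsection{Minimal Size of Continuous Layers}

\begin{thm}\label{thm:orb}
For every $G$,
\[
\tau(G)\le\korb(G)\le5\ell^2\,\tau(G).
\]
The upper bound holds for $\Tav$, which is linear with nonnegative weights.
\end{thm}

The upper bound is proved in Appendix~\ref{app:upper}: the integrand of \eqref{eq:av} uses at most $\tau(G)$ points, and has at most $5\ell^2$ pieces. The lower bound is proved in Appendix~\ref{app:lower}. It starts from a symmetric dataset and breaks its symmetries along a chain, by smaller and smaller perturbations. At a cyclic step of index $p$, the Borsuk--Ulam theorem gives a perturbation that splits each of the evaluation points found so far into $p$ points.

\begin{thm}\label{thm:any}
For every $G$,
\[
\syl(G)\le k(G)\le22\ell^2\,\syl(G).
\]
The upper bound holds for $\Ttel$, which is linear with norm at most $2\ell+1$.
\end{thm}

Here the lower bound reduces to the obstruction for free actions used in \cite{kw2} (Appendix~\ref{app:lower}). The upper bound (Appendix~\ref{app:upper}) shows that symmetric inputs cost little more, once the network may also be evaluated at mixtures of reorderings.

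\subsection{Minimal Size of Stable Layers}

The robustness guarantees of \cite{dida} are Lipschitz bounds that do not depend on the sample size. No saving over group averaging is compatible with such a bound, or even with a weak H\"older bound.

\begin{thm}\label{thm:stable}
If $2/(d+2)<\gamma\le1$, then $k_\gamma(G)=|G|$.
\end{thm}

The proof (Appendix~\ref{app:lower}) embeds large Hamming cubes in $\PP$ and uses concentration of measure, in the manner of Gromov and Milman \cite{gm}.

\subsection{The Case of Feature Permutations}

Dixon \cite{dixon} proved that solvable subgroups of $S_d$ have order at most $24^{(d-1)/3}$. The same bound holds for the larger quantity $\tau$ (Appendix~\ref{app:sym}).

\begin{prop}\label{prop:sym}
For $d\ge1$, $\ 24^{d/3}/(24\,d^{2.3})\le\tau(S_d)\le24^{(d-1)/3}$. The upper bound is attained when $d$ is a power of $4$.
\end{prop}

\begin{cor}\label{cor:main}
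Let $G=S_d$, or $G=S_{d_X}\times S_{d_Y}$ with $d_X+d_Y=d$. Then
\[
k(G)=2^{d+O(\log d)},\qquad\korb(G)=24^{d/3+O(\log d)},\qquad k_1(G)=|G|.
\]
Each rate is attained by a layer that preserves universal approximation.
\end{cor}

\begin{rem}[Finite datasets]\label{rem:finite}
The lower bound does not come from exotic distributions. For $G=S_d$ and every $n\le24^{d/3}/(24\,d^{2.3})$, an orbital layer uses more than $n/3$ orderings on some dataset with at most $n$ rows (Appendix~\ref{app:sym}).
\end{rem}

\section{Conclusion}

Exact and continuous invariance to the order of the features can be imposed on any distribution-based network with about $2^d$ evaluations, or about $2.88^d$ if only reorderings are used. Neither rate can be improved, and Lipschitz robustness requires all $d!$ evaluations.

These results count evaluations of the network. They do not give a fast algorithm for choosing the evaluation points: visibility is defined through all elements of $G$, and Lemma~\ref{lem:tags} comes from obstruction theory. Also left open are the factor $\ell^2$, the exponents $\gamma\le2/(d+2)$, and layers that choose their evaluation points after seeing earlier outputs.

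\appendix

\section{Proofs on the Constructions}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:visible}]
If $H$ is $\theta$-visible, then $a_H<b_H$, so $H=\{g:\Wa(g\alpha,\alpha)\le a_H\}$. Such sublevel sets are nested and contain $G_\alpha$. Each strict inclusion removes a prime factor from the order. The two ends are always visible, since $b_G=\infty$ and $a_{G_\alpha}=0<b_{G_\alpha}$. Finally, $H$ fixes $\alpha_H$, and $\Wa(\alpha_H,\alpha)\le a_H$ by convexity. Hence $\Wa(g\alpha_H,\alpha_H)\ge b_H-2a_H>0$ for $g\notin H$.
\end{proof}

\paragraph{Free actions.}
For a finite group $\Pi$, let $E\Pi$ be the infinite join of copies of $\Pi$, a contractible free $\Pi$-CW complex. Let $\Xi$ be the disjoint union of the sets $\Pi/Q$ over all subgroups $Q$ of prime power order, and let $\Xi^{*m}$ be its $m$-fold join. The next lemma uses the method of attaching cells along fixed sets, which goes back to \cite{oliver}; compare the upper bound of \cite{kw2}. What matters here is that $m$ is logarithmic in $|\Pi|$.

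\begin{lem}\label{lem:join}
Suppose that $|\Pi|$ divides $|G|$, and that $\Pi$ acts freely by isometries on a metric space $Z$. Then there is a $\Pi$-map $Z\to\Xi^{*m}$ with $m=5\ell$.
\end{lem}

\begin{proof}
We may assume $\Pi\ne1$.

\emph{Step 1.} Let $p$ divide $|\Pi|$, and let $p^a$ be the order of a Sylow $p$-subgroup. We build a countable, simply connected, $\Fp$-acyclic $\Pi$-CW complex $Y=Y_p$ of dimension at most $a+3$, whose stabilizers are $p$-groups.

Start from the empty complex. Treat the conjugacy classes of $p$-subgroups $Q$ by decreasing order, ending with $Q=1$. If $|Q|=p^{a-j}$, put $n=j+2$ and $N=N_\Pi(Q)/Q$. We will make the fixed set $Y^Q$ simply connected and $\Fp$-acyclic, by attaching cells of type $\Pi/Q$ and dimension at most $n+1$. Each such attachment adds a free $N$-orbit of cells to $Y^Q$, and does not change the fixed sets of the groups treated earlier. Before this stage, all cells of $Y^Q$ have stabilizers larger than $Q$, so $\dim Y^Q\le n$.

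First attach cells of dimension at most $n$ to make $Y^Q$ $(n-1)$-connected. Its only reduced $\Fp$-homology is then $M=H_n(Y^Q;\Fp)$. We claim that $M$ is a projective $\Fp N$-module. It suffices to check this over a Sylow $p$-subgroup $S$ of $N$, and we may assume $S\ne1$. The subcomplexes $Y^R$ with $Q<R$ and $R/Q\le S$ are $\Fp$-acyclic, and their family is closed under intersection. By Mayer--Vietoris their union $Y'$ is $\Fp$-acyclic. The group $S$ permutes the other cells of $Y^Q$ freely. So the cellular chains of $(Y^Q,Y')$ give an exact sequence
\[
0\to M\to C_n\to\dots\to C_0\to0
\]
with all $C_i$ free over $\Fp S$. This sequence splits, which proves the claim.

Next attach countably infinitely many orbits of $n$-cells by constant maps. This adds to $M$ a free module of infinite countable rank, and the sum is free by Eilenberg's swindle. By the Hurewicz theorem, each element of a basis is represented by a map from the $n$-sphere to $Y^Q$. Attaching one orbit of $(n+1)$-cells along each of these maps makes $Y^Q$ $\Fp$-acyclic. It stays simply connected because $n\ge2$.

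\emph{Step 2.} Let $J$ be the join of the $Y_p$ over the primes dividing $|\Pi|$. It is simply connected, its stabilizers have prime power order, and $\dim J\le\sum_p(a_p+4)-1\le m-1$, where $a_p$ is the exponent of $p$ in $|\Pi|$. By the K\"unneth formula, $J$ is $\Fp$-acyclic for each of these primes. So multiplication by $|\Pi|$ is bijective on its reduced integral homology. For a simply connected complex, this implies that it is bijective on the homotopy groups \cite{hmr}. The groups $H^{i+1}(\Pi;\pi_i(J))$, $i\ge2$, are killed by $|\Pi|$, and therefore vanish. Obstruction theory gives a $\Pi$-map $E\Pi\to J$.

\emph{Step 3.} If $Q$ has prime power order, then $\Xi^Q$ is nonempty, so $(\Xi^{*m})^Q=(\Xi^Q)^{*m}$ is $(m-2)$-connected. As $\dim J\le m-1$, a $\Pi$-map $J\to\Xi^{*m}$ can be built cell by cell. Finally, $Z\to Z/\Pi$ is a principal bundle over a metrizable space, so there is a classifying $\Pi$-map $Z\to E\Pi$. Compose the three maps.
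\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tags}]
Choose a subgroup $H$ in each conjugacy class of subgroups of $G$. The group $\Pi=N_G(H)/H$ acts freely on $Z=\{\beta:G_\beta=H\}$. The coordinates of the map of Lemma~\ref{lem:join} are continuous $\Pi$-invariant functions $u_1,\dots,u_m\ge0$ with sum $1$, together with locally constant $\Pi$-maps $\xi_j:\{u_j>0\}\to\Xi$. For $\beta\in Z$, let $j$ be the index with
\[
u_1(\beta)+\dots+u_{j-1}(\beta)\le\theta<u_1(\beta)+\dots+u_j(\beta).
\]
For $g\in G$, define $c(g\beta,\theta)$ as the class of $(g,\xi_j(\beta))$ in $G\times_{N_G(H)}\Xi$. This is well defined and equivariant. Let $\Lambda$ be the disjoint union of these finite $G$-sets.

The stabilizer of $c(\beta,\theta)$ is the preimage in $N_G(H)$ of a subgroup of $\Pi$ of prime power order, which gives (a). The exceptional values in (b) are the $m-1$ partial sums of the $u_j(\beta)$. The rest of (b) holds because the $u_j$ are continuous and the $\xi_j$ are locally constant.
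\end{proof}

\paragraph{Variation of the flag.}
Fix $\alpha$. Each proper subgroup $H$ in the chain of Lemma~\ref{lem:visible} contributes the following \emph{breakpoints} in $(0,1)$: the exceptional values of $\alpha_H$, and, if $H\ne G_\alpha$, the value $2a_H/b_H$ above which $H$ is visible. Counted with multiplicity, there are at most $5\ell^2-1$ breakpoints. The flag is constant on each complementary interval.

\begin{lem}\label{lem:flag}
If $\theta$ is not a breakpoint of $\alpha$, then for all $\alpha'$ near $\alpha$ the flag of $(\alpha,\theta)$ is an initial segment of the flag of $(\alpha',\theta)$.
\end{lem}

\begin{proof}
For $G_\alpha\le H<G$, the ratio $2a_H/b_H$ is continuous near $\alpha$, and its value at $\alpha$ is not $\theta$. So for $\alpha'$ near $\alpha$, such an $H$ is $\theta$-visible at $\alpha'$ if and only if it is at $\alpha$. In particular $G_\alpha$ is $\theta$-visible at $\alpha'$. By Lemma~\ref{lem:visible}, any further subgroup that is $\theta$-visible at $\alpha'$ is contained in $G_\alpha$. If $H$ is $\theta$-visible at both points, then $\alpha'_H$ and $\alpha_H$ are close and both have stabilizer $H$. For $H<G$, Lemma~\ref{lem:tags}(b) then gives $c(\alpha'_H,\theta)=c(\alpha_H,\theta)$.
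\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:orb}]
Clearly $\Tav F=F$ for invariant $F$. Replacing $\alpha$ by $s\alpha$, with $s\in G$, replaces $H_i$, $\alpha_{H_i}$, $c_i$ and $\Gamma_i$ by $sH_is^{-1}$, $s\alpha_{H_i}$, $sc_i$ and $\Gamma_is^{-1}$. Hence $\Tav F$ is invariant.

\emph{Size.} The group $H_i$ fixes $c_j$ and lies in $H_{j-1}$ for all $j\in[i]$. So $\Gamma_i$ is a union of cosets $gH_i$. Let $Q_i$ be the stabilizer of $c_i$ in $H_{i-1}$. By Lemmas~\ref{lem:visible} and \ref{lem:tags}(a), $H_i$ is normal of prime power index in $Q_i$. Within a coset $gH_{i-1}\subset\Gamma_{i-1}$, the elements of $\Gamma_i$ are those that send $c_i$ to $\min gH_{i-1}c_i$. Thus
\begin{equation}\label{eq:coset}
\text{each coset $gH_{i-1}\subset\Gamma_{i-1}$ meets $\Gamma_i$ in exactly one coset of $Q_i$.}
\end{equation}
As $\Gamma_0=G$ and $H_r=G_\alpha$, the set $\Gamma_r\alpha$ has $\prod_i[Q_i:H_i]$ points. In the chain
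\[
G=H_0\ge Q_1\ge H_1\ge Q_2\ge\dots\ge H_r\ge1,
\]
each step $Q_i\ge H_i$ can be refined into cyclic steps. So this product is at most $\tau(G)$. There are at most $5\ell^2$ intervals between breakpoints, which gives the bound.

\emph{Continuity.} Let $\theta$ not be a breakpoint of $\alpha$, and let $\alpha'\to\alpha$. Write $\Gamma'$ for the set averaged over at $(\alpha',\theta)$. By Lemma~\ref{lem:flag} and \eqref{eq:coset}, eventually $\Gamma'\subset\Gamma_r$, and $\Gamma'$ has equally many elements in each coset $gG_\alpha\subset\Gamma_r$. Therefore
\[
\avg_{g\in\Gamma'}F(g\alpha')-\avg_{g\in\Gamma_r}F(g\alpha)=\avg_{g\in\Gamma'}\big[F(g\alpha')-F(g\alpha)\big]\longrightarrow0.
\]
Dominated convergence shows that $\Tav F$ is continuous.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:any}]
If $F$ is invariant, \eqref{eq:tel} telescopes to $F(\alpha_{G_\alpha})=F(\alpha)$. Invariance of $\Ttel F$ follows as above, from $\Gamma(s\lambda)=\Gamma(\lambda)s^{-1}$. The norm is at most $2\ell+1$ because $r\le\ell$.

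\emph{Size.} The set $\Gamma(c_i)$ is one coset of the stabilizer of $c_i$ in $G$. By Lemma~\ref{lem:tags}(a), it consists of at most $\syl(G)$ cosets of $H_i$. Both $\alpha_{H_i}$ and $\alpha_{H_{i-1}}$ are fixed by $H_i$, so the $i$-th term uses at most $2\,\syl(G)$ points. This term is determined by $(H_{i-1},H_i,c_i)$. As $\theta$ increases, subgroups enter the flag and never leave it, so each breakpoint creates at most two new terms. In all there are at most $\ell+2(5\ell^2-1)\le11\ell^2-2$ terms. With the point $\alpha_G$, the size is at most $22\ell^2\syl(G)$.

\emph{Continuity.} Let $\theta$ not be a breakpoint of $\alpha$, and let $\alpha'\to\alpha$. By Lemma~\ref{lem:flag}, the first $r$ terms at $\alpha'$ converge to the terms at $\alpha$. The other terms, at most $\ell$ of them, only involve subgroups $H\le G_\alpha$. For these, $\alpha_H=\alpha$ and so $\Wa(\alpha'_H,\alpha)\le\Wa(\alpha',\alpha)$. Their brackets therefore tend to $0$. Conclude by dominated convergence.
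\end{proof}

\section{Proofs on the Lower Bounds}\label{app:lower}

Let $T$ be a symmetrization layer of size at most $k$. Say that $T$ \emph{reads} a set $B\subset\PP$ at $\alpha$ if there are $F,F'\in C(\PP)$, equal outside $B$, with $TF(\alpha)\ne TF'(\alpha)$. In that case $B$ meets $R(\alpha)$. Since $TF$ and $TF'$ are continuous and invariant,
\begin{equation}\label{eq:open}
\text{the set of $\alpha$ at which $T$ reads $B$ is open and $G$-invariant.}
\end{equation}

\begin{lem}\label{lem:hybrid}
For all $\alpha$ and $r>0$, there are $g\in G$ and $1$-Lipschitz functions $F,F'$, equal outside $B(g\alpha,r)$, with $|TF(\alpha)-TF'(\alpha)|\ge r/|G|$.
\end{lem}

\begin{proof}
Enumerate $G$ as $g_1,\dots,g_{|G|}$. Put $F_0=0$ and $F_j=\max(F_{j-1},\,r-\Wa(\cdot,g_j\alpha))$. The first and last functions are invariant, so $TF_0(\alpha)=0$ and $TF_{|G|}(\alpha)=r$. Some consecutive pair has the required properties.
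\end{proof}

\paragraph{Orbital layers.}
We use the Borsuk--Ulam theorem in the following form \cite{dold}: if $\ZZ/p$ acts freely on two spheres, there is no equivariant continuous map from the one of larger dimension to the other. The case $S=G$ of the next proposition is the lower bound in Theorem~\ref{thm:orb}.

\begin{prop}\label{prop:lower}
If $T$ is orbital and $S\le G$, then $|R(\alpha)|\ge\tau(S)$ for some dataset $\alpha$ with $|S|$ rows.
\end{prop}

\begin{proof}
\emph{Essential points.} Let $A(\alpha)$ be the set of $\beta\in G\alpha$ such that $T$ reads, at $\alpha$, every ball centred at $\beta$. Then $A(\alpha)\subset R(\alpha)$ and $A(g\alpha)=A(\alpha)$.

If $T$ reads $B$ at $\alpha$, then $B$ meets $A(\alpha)$. Indeed, $TF(\alpha)$ is a function of the values of $F$ on $G\alpha$. Change these from the values of $F$ to those of $F'$, one point of $B$ at a time. One of the changes alters the output, and it can be realized by a bump function with arbitrarily small support.

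Taking $B=\PP$ and two constant functions shows that $A(\alpha)\ne\emptyset$. With \eqref{eq:open} we also obtain:
\begin{equation}\label{eq:lsc}
\text{if $\beta\in A(\alpha)$ and $r>0$, then $A(\alpha')$ meets $B(\beta,r)$ for all $\alpha'$ near $\alpha$.}
\end{equation}

\emph{A family of datasets.} Fix $z\in(0,1)^d$ with distinct coordinates. Let $V$ be the Euclidean space of maps $u:S\to\RR^d$, with the action $(tu)(s)=u(t^{-1}s)$ of $S$. For $u$ in a small open ball $V_0$ centred at $0$, put
\[
\alpha^u=\avg_{s\in S}\delta_{s(z+u(s))}.
\]
The map $u\mapsto\alpha^u$ is continuous and $S$-equivariant. The points $gz$, $g\in G$, are distinct. So for $V_0$ small enough, the stabilizer of $\alpha^u$ in $G$ equals the stabilizer of $u$ in $S$.

Fix a chain $S=K_0>\dots>K_q=1$. Let $m_i\le[S:K_i]$ be the product of the indices of the cyclic steps among the first $i$ steps. We show by induction that some $u\in V_0$ has stabilizer $K_i$ and satisfies $|A(\alpha^u)|\ge m_i$. For $i=0$, take $u=0$.

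Suppose that $u$ works for $i-1$. Write $H=K_{i-1}$, $K=K_i$, $m=m_{i-1}$, and choose distinct points $g_1\alpha^u,\dots,g_m\alpha^u$ in $A(\alpha^u)$. Let $3r$ be smaller than the distance between any two distinct points of $G\alpha^u$. For all small enough $v\in V$, we have $u+v\in V_0$ and $\Wa(\alpha^{u+v},\alpha^u)<r$. Then the stabilizer of $\alpha^{u+v}$ lies in $H$, so it is the stabilizer of $v$ in $H$. Also, the points of $G\alpha^{u+v}$ in $B(g_j\alpha^u,r)$ are exactly those of $g_jH\alpha^{u+v}$. By \eqref{eq:lsc}, for all small enough $v$,
\begin{equation}\label{eq:clusters}
\text{$A(\alpha^{u+v})$ meets each of the $m$ disjoint sets $g_jH\alpha^{u+v}$.}
\end{equation}

\emph{Non-cyclic step.} Take $v$ equal to a small nonzero vector on $K$ and to zero elsewhere. Its stabilizer is $K$, and \eqref{eq:clusters} gives $m=m_i$ points.

\emph{Cyclic step of index $p$.} Let $E$ be the orthogonal complement of the fixed space $V^H$ in $V^K$. Since $d\ge2$,
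\[
\dim E=d\,[S:H](p-1)>m(p-1).
\]
The group $H/K\cong\ZZ/p$ has no nonzero fixed vector in $E$. So it acts freely on a small sphere $\Sigma\subset E$ centred at $0$, and $\alpha^{u+v}$ has stabilizer $K$ for all $v\in\Sigma$. Put
\[
U_j=\{v\in\Sigma:\ g_j\alpha^{u+v}\in A(\alpha^{u+v})\}.
\]
By \eqref{eq:clusters} and the invariance of $A$, the set $U_j$ meets every $H$-orbit in $\Sigma$. It is also open. Indeed, let $v\in U_j$ and let $v'\to v$ in $\Sigma$. By \eqref{eq:lsc}, there are points $g'\alpha^{u+v'}\in A(\alpha^{u+v'})$ that converge to $g_j\alpha^{u+v}$. Eventually $g'\in g_jK$, and then $v'\in U_j$.

Choose continuous functions $f_j\ge0$ on $\Sigma$ that are positive exactly on $U_j$. The map
\[
v\longmapsto\Big(f_j(hv)-\avg_{h'\in H/K}f_j(h'v)\Big)_{j\in[m],\ h\in H/K}
\]
is equivariant. Its values lie in a representation of $\ZZ/p$ of dimension $m(p-1)$ with no nonzero fixed vector. If it never vanished, normalizing it would contradict the Borsuk--Ulam theorem. At a zero $v$, each $f_j$ is constant on $Hv$, hence positive on all of $Hv$. So $A(\alpha^{u+v})$ contains all the $mp=m_i$ points $g_jh\alpha^{u+v}$. This completes the induction.
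\end{proof}

\paragraph{Arbitrary layers.}
We use the following consequence of the Sullivan conjecture \cite{jackowski,carlsson}: if $P$ is a finite $p$-group and $Y$ is a finite $P$-CW complex without fixed points, there is no $P$-map $EP\to Y$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:any}]
Let $\rho(\alpha)=\frac12\min_{g\ne1}\Wa(g\alpha,\alpha)$, a continuous invariant function, and let $\PP_1=\{\rho>0\}$. Let $U$ be the set of $\alpha\in\PP_1$ such that $T$ reads $B(\alpha,r)$ at $\alpha$ for some $r<\rho(\alpha)$. It is open by \eqref{eq:open}, and it meets every orbit in $\PP_1$ by Lemma~\ref{lem:hybrid}. If $g\alpha\in U$, then $R(\alpha)$ meets $B(g\alpha,\rho(\alpha))$. These balls are disjoint, so $U$ meets each orbit in at most $k$ points.

For $\alpha\in\PP_1$, let $\mu_\alpha$ be the probability measure on $G$ with $\mu_\alpha(g)$ proportional to the distance from $g^{-1}\alpha$ to $\PP\setminus U$. The map $\alpha\mapsto\mu_\alpha$ is a $G$-map, and $\mu_\alpha$ has at most $k$ atoms. Let $P$ be a Sylow subgroup. A right transversal of $P$ gives a $P$-equivariant map $G\to P$, along which we push $\mu_\alpha$ forward. If $k<|P|$, we obtain a $P$-map from $\PP_1$ to the boundary of the simplex with vertex set $P$. After subdivision, this boundary is a finite $P$-CW complex without fixed points.

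Now take points $z_1,z_2,\ldots\in\Omega$ in distinct $G$-orbits, each with distinct coordinates. Then $\sum_it_ig_i\mapsto\sum_it_i\delta_{g_iz_i}$ is a $P$-map $EP\to\PP_1$. The composite map contradicts the fact quoted above. Hence $k\ge|P|$.
\end{proof}

\paragraph{Stable layers.}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Group averaging preserves Lipschitz constants and $\PP$ is bounded, so $k_\gamma(G)\le|G|$. Conversely, let $T$ be $\gamma$-stable with constant $L$. We let $\varepsilon\to0$, and write $\kappa,\kappa'$ for positive constants that do not depend on $\varepsilon$.

\emph{A Hamming cube of datasets.} Fix a closed cube in $\Omega$ whose images under $G$ are pairwise disjoint. It contains $N\ge\kappa\varepsilon^{-d}$ disjoint pairs $\{z_{i,0},z_{i,1}\}$ of adjacent points of the grid $\varepsilon\ZZ^d$. The points $gz_{i,b}$ are distinct grid points, so their mutual distances are at least $\varepsilon$. For $\xi\in\{0,1\}^{G\times[N]}$, put
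\[
\alpha^\xi=\avg_{(g,i)\in G\times[N]}\delta_{gz_{i,\xi(g,i)}}.
\]
Then $s\alpha^\xi=\alpha^{s\xi}$, where $(s\xi)(g,i)=\xi(s^{-1}g,i)$. Moreover $\Wa(\alpha^\xi,\alpha^{\xi'})=\varepsilon\,h(\xi,\xi')$, where $h$ is the Hamming distance divided by $N|G|$.

Let $\xi$ be uniformly random. For $g\ne1$, $h(g\xi,\xi)$ is the average of $N$ independent variables in $[0,1]$ with mean $1/2$. So with probability tending to $1$,
\begin{equation}\label{eq:far}
h(g\xi,g'\xi)\ge1/4\quad\text{for all }g\ne g'.
\end{equation}

\emph{Concentration.} Put $r=\varepsilon/10$. Let $E$ be the set of $\xi$ for which there are $1$-Lipschitz functions $F,F'$, equal outside $B(\alpha^\xi,r)$, with $|TF(\alpha^\xi)-TF'(\alpha^\xi)|\ge r/|G|$. By Lemma~\ref{lem:hybrid}, $E$ meets every orbit, so $\Pr(E)\ge1/|G|$. Let
\[
\eta=\min\Big\{\frac1{100},\ \frac1\varepsilon\Big(\frac{r}{4L|G|}\Big)^{1/\gamma}\Big\}.
\]
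Then $\eta^2N\ge\kappa'\varepsilon^{2/\gamma-2-d}\to\infty$, because $2/\gamma<d+2$. The bounded differences inequality \cite{mcd}, applied to $h(\cdot,E)$, gives
\[
\Pr(E)\cdot\Pr\big(h(\xi,E)>\eta\big)\le\exp(-\eta^2N|G|/2).
\]
So the second probability tends to $0$. By a union bound, for small $\varepsilon$ there is a $\xi$ satisfying \eqref{eq:far} such that each $g\xi$ is within $\eta$ of some $\xi_g\in E$.

For the functions $F,F'$ attached to $\xi_g$, invariance and stability give
\[
|TF(\alpha^\xi)-TF'(\alpha^\xi)|=|TF(\alpha^{g\xi})-TF'(\alpha^{g\xi})|\ge\frac r{|G|}-2L(\varepsilon\eta)^\gamma>0.
\]
Thus $R(\alpha^\xi)$ meets $B(\alpha^{\xi_g},r)$ for every $g\in G$. The centres of these balls are at mutual distance at least $\varepsilon(1/4-2\eta)>2r$. Hence $|R(\alpha^\xi)|\ge|G|$.
\end{proof}

\section{Proofs on the Symmetric Group}\label{app:sym}

In this appendix $G$ denotes any finite group, and $\nu=24^{1/3}$.

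\begin{lem}\label{lem:tau}
(a) If $K\le G$, then $\tau(K)\le\tau(G)\le|G|$.
(b) If $M$ is normal in $G$, then $\tau(G)\le\tau(M)\,\tau(G/M)$, with equality for direct products.
(c) If $G\ne1$ is perfect, then $\tau(G)=\tau(K)$ for some proper subgroup $K$.
\end{lem}

\begin{proof}
Part (a) is immediate. For (b), a chain $(K_i)$ in $G$ gives chains $(K_i\cap M)$ and $(K_iM/M)$, and
\[
[K_{i-1}:K_i]=[K_{i-1}\cap M:K_i\cap M]\,[K_{i-1}M:K_iM].
\]
Normality passes to both chains, so a cyclic step gives a cyclic step of the same index in one of them. For a direct product, concatenate optimal chains of the factors. For (c), the first step of a chain in a perfect group is not cyclic.
\end{proof}

We use the following consequence of Mar\'oti's bounds \cite{maroti}, which rely on the classification of finite simple groups. \emph{A primitive group of degree $d\ge5$ that does not contain $A_d$ has order at most $\nu^{d-1}/2$, except for $\mathrm{PGL}_2(5)$, $\mathrm{AGL}_3(2)$ and $M_{12}$, of degrees $6$, $8$ and $12$.} Indeed, Mar\'oti bounds the order by $2^{d-1}\le\nu^{d-1}/2$ outside an explicit list of groups of degree at most $24$. Only these three groups of the list exceed $\nu^{d-1}/2$.

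\begin{proof}[Proof of Proposition \ref{prop:sym}]
\emph{Lower bound.} The $j$-fold iterated wreath product of $S_4$ is solvable, has degree $4^j$, and has order $\nu^{4^j-1}$. Write $d$ as a sum of $s\le3(1+\log_4d)$ powers of $4$. The corresponding direct product $D\le S_d$ is solvable, and
\[
\tau(S_d)\ge|D|=\nu^{d-s}\ge24^{d/3}/(24\,d^{\log_424}),\qquad\log_424<2.3.
\]
If $d$ is a power of $4$, we can take $s=1$.

\emph{Upper bound.} We show that $\tau(G)\le\nu^{d-1}/2$ for all $d\ge2$ and $G\le A_d$. By Lemma~\ref{lem:tau}(b), this gives $\tau(S_d)\le\nu^{d-1}$, which also holds for $d=1$. Take a counterexample with $d$ minimal, and then with $|G|$ minimal. The orders of $A_2,A_3,A_4$ are $1,3,12$, so $d\ge5$. By Lemma~\ref{lem:tau}(c), $G$ is not perfect.

If $G$ is intransitive, then $G\le S_a\times S_b$ with $a+b=d$ and $a,b\ge1$. So $\tau(G)\le\nu^{d-2}\le\nu^{d-1}/2$.

Suppose that $G$ preserves a partition into $b\ge2$ blocks of size $a\ge2$. Let $M$ be the kernel of the action on the blocks, and let $M'$ be the normal subgroup of $M$ that fixes every point outside the first block. Then $G/M$, $M/M'$ and $M'$ embed in $S_b$, $S_a^{b-1}$ and $A_a$. So
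\[
\tau(G)\le\nu^{b-1}\cdot\nu^{(a-1)(b-1)}\cdot\nu^{a-1}/2=\nu^{d-1}/2.
\]

Hence $G$ is primitive, and $|G|\ge\tau(G)>\nu^{d-1}/2$. The groups $A_d$, $\mathrm{AGL}_3(2)$ and $M_{12}$ are perfect, and $\mathrm{PGL}_2(5)$ contains a $6$-cycle, which is odd. No case remains.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main} and Remark \ref{rem:finite}]
For the groups in question, $\ell\le d\log_2d$. By Legendre's formula, the $p$-part of $m!$ is at most $p^{m/(p-1)}\le2^m$, and its $2$-part is at least $2^m/(m+1)$. So $2^d/(d+1)^2\le\syl(G)\le2^d$. By Proposition~\ref{prop:sym} and Lemma~\ref{lem:tau}(b), $\tau(G)=24^{d/3+O(\log d)}$. The corollary follows from Theorems~\ref{thm:orb}--\ref{thm:stable} and Remark~\ref{rem:univ}.

The composition factors of the group $D$ above have order $2$ or $3$. So for $1\le n\le|D|$, it has a subgroup $S$ with $n/3<|S|\le n$. This subgroup is solvable, hence $\tau(S)=|S|$, and Proposition~\ref{prop:lower} gives the remark.
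\end{proof}

\end{document}
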